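# HOW MANY UNITS DOES A DIFFERENCE NEED? WIDTH, ENTRY ORDER AND SAMPLING COST IN ECHO-STATE MODEL SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time series can be represented by the ridge readout of an echo-state network fitted to it. When two scalar stationary processes first differ at order $2k+2$, the difference cannot enter this readout before order $\lambda^{2k+1}$ in a small input scale $\lambda$. It is known to enter then, for generic reservoirs, if it involves only the target and the current input. We treat differences that involve the target and lagged inputs. All of them enter generically at $\lambda^{2k+1}$ if and only if the reservoir has at least $2k+1$ units. For every $K$ we construct a bounded, finitely dependent pair whose entry is delayed beyond $\lambda^K$ in all smooth stable recurrent models of dimension $2k$ at once. For this pair, at a fixed ridge and on contractive controllable reservoirs with $2k$ units, every classifier of the next-step readout stays at chance for lengths $1\ll L\ll\lambda^{-2K}$. With one more unit, $L\gg\lambda^{-4k}$ generically suffices. For processes with summable cumulants the delay is nevertheless finite as soon as there are four units. At widths from $4$ to $2k$, the worst-case power of $\lambda$ for a difference at lag $J$ is $J^{\Theta(1)}$.

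## 1 INTRODUCTION

Model-space methods classify a sequence through the parameters of a predictor fitted to it (Chen et al., 2014; Bianchi et al., 2021). A standard predictor is the echo-state network (Jaeger, 2001), in which only a linear readout of a fixed recurrent reservoir is fitted.

Anonymous (2027) gives a small-scale theory of this representation. If two scalar processes share their moments up to order $2k$, their readouts differ by $O(\lambda^{2k+1})$. This order is attained generically, at every width, when the cumulant of the target with $2k+1$ copies of the *current* input differs. For bounded moving averages with a shared non-degenerate linear noise, detection is then governed by $\lambda^{4k}L$, where $L$ is the length of the trajectory. That work also finds two blind spots, which it removes with a bias and a squared target.

The condition on the current input is restrictive. The same work shows by example that memory can reveal a lagged difference, and one might expect a generic reservoir to do so always. We show that this is a matter of width and find the exact width needed. Below it there is a third blind spot at small scale, which a bias and a squared target do not remove.

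**Contributions.**

- *The exact width* (§3). Every difference of order $2k+2$ that involves the target enters generically at $\lambda^{2k+1}$ if and only if $n\ge2k+1$. With fewer units the entry can be delayed arbitrarily, whatever the smooth activation or bias (Theorems 1 and 2).
- *Late entry* (§4). If the cumulants are summable, four generic units see such a difference for every $k$, at a power of $\lambda$ that is polynomial in its lag. For $4\le n\le2k$ this is optimal up to the degree of the polynomial (Theorem 3, Corollary 4).
- *Sampling cost* (§5). At a fixed ridge, on contractive controllable reservoirs, one unit can change the cost from $\lambda^{-4k}$ to at least any prescribed power of $1/\lambda$. The lower bound holds for all classifiers (Theorem 5).

## 2 THE REPRESENTATION AND ITS ENTRY ORDER

A reservoir of width $n$ is a point of $\Omega_n:=\{(W,w)\in\mathbb R^{n\times n}\times\mathbb R^n:\rho(W)<1\}$, where $\rho(W)$ is the spectral radius. Its state is

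$$h_t=\tanh(Wh_{t-1}+\lambda wx_t),\qquad h_0=0.\tag{1}$$

Fix a span $s\ge0$ and a ridge $\gamma>0$. Over $L$ consecutive times after a fixed washout, set

$$\hat M=\tfrac1L\sum_tx_{t+s}h_t^\top,\qquad\hat\Sigma=\tfrac1L\sum_th_th_t^\top,\qquad\hat W=\hat M(\hat\Sigma+\gamma I)^{-1}.$$

The stationary moments $M,\Sigma$ give the population readout $\bar W=M(\Sigma+\gamma I)^{-1}$. The symbol $\Delta$ denotes the difference between two classes.

**Assumption 1 (Standing setup).** *Both classes are scalar, zero-mean and strictly stationary, with finite moments of all orders.*

**Assumption 2 (Contraction, where stated).** *$W^\top DW\preceq q^2D$ for a diagonal $D\succ0$ and some $q<1$.*

Throughout, $k\ge1$ and $d:=2k+1$. For $j\in\mathbb N^d$, where $\mathbb N$ includes zero, let

$$T(j):=\Delta\mathbb E[x_{t+s}x_{t-j_1}\cdots x_{t-j_d}].$$

The classes **differ at order $2k+2$** at span $s$ if they share all joint moments of order at most $2k$ and $T\ne0$. In that case $T$ is also the difference of the corresponding cumulants, by the moment–cumulant formula. The **lag** of the difference is

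$$J:=\min\{\max_aj_a:T(j)\ne0\}.$$

We use two facts from Anonymous (2027, Lemmas C.5 and C.6, Theorem 3 and its proof).

1. Matching powers of $\lambda$ in (1) defines stationary coefficients $h_t^{(r)}$. The resulting coefficients of $M$ and $\Sigma$, such as $M^{(r)}=\mathbb E[x_{t+s}h_t^{(r)\top}]$, are real-analytic on the connected set $\Omega_n$. Under Assumption 2 they are the Taylor coefficients of $M$ and $\Sigma$.
2. If the moments agree up to order $2k$, then under Assumption 2

$$\Delta\bar W=\gamma^{-1}\lambda^d\Delta M^{(d)}+O(\lambda^{d+2}).\tag{2}$$

The **entry order** $r_n$ is the least $r$ for which the coefficient of $\lambda^r$ in $\Delta\bar W$ is not identically zero in $(W,w,\gamma)$, or $\infty$ if there is none. By analyticity it is the order at which the classes separate for almost every reservoir and ridge.

This coefficient is a polynomial in $\gamma^{-1}$ with linear term $\gamma^{-1}\Delta M^{(r)}$. Hence $\Delta M^{(r)}\not\equiv0$ implies $r_n\le r$. Adding an idle unit shows that $r_{n+1}\le r_n$, and (2) gives $r_n\ge2k+1$. The visibility theorem of Anonymous (2027) says that $r_n=2k+1$ for every $n$ when $J=0$.

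## 3 WIDTH AND VISIBILITY

The obstruction already appears at cubic order, where

$$h_t^{(1)}=\sum_{l\ge0}W^lw\,x_{t-l},\qquad h_t^{(3)}=-\tfrac13\sum_{l\ge0}W^l\big(h^{(1)}_{t-l}\big)^{\odot3}.$$

Take lags $j_1<j_2<j_3$ with gaps $\nu=(j_1,\,j_2-j_1,\,j_3-j_2)$, and a generic $W$ with eigenvalues $\mu_a$. Summing the geometric series shows that the weight of $x_{t-j_1}x_{t-j_2}x_{t-j_3}$ is a linear combination of exponentials $Z^\nu$, with

$$Z=(\mu_a\mu_b\mu_c,\ \mu_a\mu_b,\ \mu_a)\qquad\text{or}\qquad Z=(\mu_c,\ \mu_a\mu_b,\ \mu_a).$$

If $n=2$, two of the indices $a,b,c$ coincide, so every such $Z$ is a zero of

$$Z_1Z_2Z_3\,(Z_2-Z_3^2)(Z_1-Z_2Z_3)(Z_1Z_3-Z_2^2)(Z_1-Z_3)(Z_1Z_3-Z_2).$$

The coefficients of this polynomial form a pattern of fourth-order moments that no two-unit reservoir sees at order $\lambda^3$. A third unit excludes every such pattern.

**Theorem 1 (Entry at the nominal order).** *Let the classes differ at order $2k+2$ at span $s$.*

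(a) General processes. *If $n\ge2k+1$, then $r_n=2k+1$.*

(b) Rotations. *Let $T$ have finite support and let $n\ge4k$. For Haar-almost every $Q\in SO(n)$ and almost every $w$, we have $\Delta M^{(2k+1)}\ne0$ at $W=\rho Q$ for all but finitely many $\rho\in(0,1)$.*

(c) Moving averages. *If both classes are finite moving averages of iid innovations, then $r_n=2k+1$ for every $n\ge2$.*

Proof in Appendix A.

The converse does not depend on the form of (1). A **smooth stable system** is a recurrence $h_t=F(h_{t-1},\lambda x_t)$ in $\mathbb R^n$, where $F$ is smooth near the origin, $F(0,0)=0$, and $A=\partial_hF(0,0)$ has $\rho(A)<1$. For bounded input and small $\lambda$ it has a stationary state of size $O(\lambda)$. After translating the fixed point, this class includes every reservoir under Assumption 2 with any bias. The system has *spectrum in* $\mathcal S\subseteq\mathbb C^n$ if the eigenvalues of $A$, in some order, form a point of $\mathcal S$.

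**Theorem 2 (Arbitrary delay).** *Fix $k\ge1$, $K\ge2$ and an algebraic set $\mathcal S\subseteq\mathbb C^n$ of dimension at most $2k$. There is a pair of processes bounded by one, the first iid and the second a function of a finite window of an iid sequence, with the following properties.*

(a) Order. *They share all joint moments of order at most $2k+1$, and differ at order $2k+2$ at every span $s\le K$.*

(b) Delay. *For every smooth stable system with spectrum in $\mathcal S$, every smooth $f$ and every bounded measurable $G$,*

$$\Delta\mathbb E\big[G(x_t,\dots,x_{t+K})\,f(h_t)\big]=O(\lambda^{K+1}).\tag{3}$$

(c) Lag. *If $\mathcal S=\mathbb C^{2k}$, the lag at each of these spans is at most $K^C$, where $C$ depends only on $k$.*

(d) All spans. *If $\dim\mathcal S\le2k-1$, the pair can be chosen so that (3) also holds with $G(x_{t+s})$ for every $s\ge0$.*

Proof in Appendix B.

Take $\mathcal S=\mathbb C^{2k}$. The pair is chosen before the reservoir, and (3) applies to both $M$ and $\Sigma$. Hence $r_n>K$ for every $n\le2k$, and the width in Theorem 1(a) is exact. Equation (3) also covers a bias, a squared target and nonlinear features of the state, separately or together.

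The proof counts free eigenvalues. The spectra of the matrices $\rho Q$ with $Q$ orthogonal lie in an algebraic set of dimension $\lfloor n/2\rfloor+1$, which is at most $2k$ when $n<4k$. The width in Theorem 1(b) is therefore exact as well. A family $\rho W_0$ with $W_0$ fixed, such as the cycle reservoir of Rodan & Tiňo (2011), has a one-dimensional set of spectra. Without a bias, such a family admits arbitrarily delayed fourth-order differences at every width.

## 4 LATE ENTRY

Theorem 2 leaves open whether a narrow reservoir can miss a difference at all orders of $\lambda$. With four units it cannot, however large $k$ is, provided the cumulants are summable. By this we mean that, for every $m$,

$$\sum_{t_1,\dots,t_m}|\mathrm{cum}(x_0,x_{t_1},\dots,x_{t_m})|<\infty.$$

**Theorem 3 (Four units).** *Let both classes have summable cumulants and differ at order $2k+2$ at span $s$, with lag $J$. Then $r_4\le(J+2)^C$, where $C$ depends only on $k$.*

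Proof in Appendix C.

The proof uses the input as its own probe. Two units form a nearly undamped rotation, which turns either class into the same random sinusoid. A third unit generates harmonics of this sinusoid, and a fourth extracts one of them. The harmonics take the place of the missing eigenvalues, and the $N$-th costs $2N$ further powers of $\lambda$. Analyticity carries the conclusion from these special reservoirs to almost every reservoir.

**Corollary 4 (Worst-case entry order).** *Fix $k$ and $s$. Let $R_n(J)$ be the supremum of $r_n$ over pairs with summable cumulants that differ at order $2k+2$ with lag at most $J$. There are $c,C>0$, depending only on $k$, such that for all large $J$*

$$R_n(J)=2k+1\quad\text{if }n\ge2k+1,\qquad\qquad J^c\le R_n(J)\le J^C\quad\text{if }4\le n\le2k.$$

*The lower bound holds for every $n\le2k$.*

*Proof.* The upper bounds are Theorems 1(a) and 3. For the lower bound, apply Theorem 2 with $\mathcal S=\mathbb C^{2k}$ and $K=\lfloor J^{1/C'}\rfloor$, where $C'$ is the constant of its part (c). □

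## 5 SAMPLING COST

Close population readouts do not by themselves make classification hard, since a rule may use the covariance of $\hat W$ or finer features of its law. For our pair these carry no information in the limit either. Recall that $(W,w)$ is *controllable* if $w,Ww,\dots,W^{n-1}w$ span $\mathbb R^n$, which holds for almost every reservoir.

**Theorem 5 (The cost of one missing unit).** *Take the pair constructed in Appendix B for Theorem 2 with $\mathcal S=\mathbb C^{2k}$. Fix $\gamma>0$, a span $1\le s\le K$ and a reservoir under Assumption 2. Let $\lambda\to0$ and $L\to\infty$.*

(a) Lower bound. *If $n\le2k$, the reservoir is controllable and $\lambda^{2K}L\to0$, then the total variation distance between the two laws of $\hat W$ tends to zero. Under equal class probabilities, every classifier of $\hat W$ trained on independent data has error $\frac12-o(1)$.*

(b) Upper bound. *If $n\ge2k+1$ and $\lambda^{4k}L\to\infty$, then for almost every such reservoir a linear rule has error $o(1)$.*

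Proof in Appendix D.

Thus, beyond moving averages, the order of a difference gives no upper bound on the exponent of its sampling cost when $n\le2k$. Part (a) needs no restriction on the complexity of the classifier.

The remaining remedy is to increase the scale. A different pair shows that this can also fail, at least for the population readout.

**Proposition 6 (Every scale).** *Fix $n$ and $q<1$. There are $c,C>0$, depending only on $n$ and $q$, with the following property. For all $\ell\ge d=2k+1$ there is a finitely dependent $\pm1$ process that differs from iid fair signs at order $2k+2$ at span one, with lag less than $\ell$ and*

$$\max_j|T(j)|\ge\Big[e(\ell+1)\tbinom\ell d\Big]^{-1},\qquad\sup\|\Delta\bar W\|\le\frac C\gamma\exp\Big(-c\tbinom\ell d^{1/(n^2+3n)}\Big).$$

*The supremum is over all $W$ with $\|W\|_2\le q$, all input weights, all biases and all scales.*

Proof in Appendix E.

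For fixed $d>n^2+3n$, the moment difference is at least an inverse power of $\ell$, while the readout difference decays faster than any exponential. For $d$ near $\ell/2$ the readout difference is doubly exponentially small.

## 6 RELATED WORK

The closest work is Anonymous (2027), whose setting and expansion we adopt. Its visibility theorem treats lag zero, and its sampling law assumes that $\Delta M^{(2k+1)}\ne0$. Theorem 1(c) shows that, within its class of moving averages, this assumption holds generically for $n\ge2$ whenever $T\ne0$. Theorems 2 and 5 show that this does not extend to other finitely dependent processes. Nestler et al. (2020) earlier expanded reservoir states in the cumulants of the input.

Universality theorems (Grigoryeva & Ortega, 2018) and random projections of Volterra series (Cuchiero et al., 2020) let the dimension of the reservoir grow with the task. In continuous time, Glückstad et al. (2025) recover signature terms up to order $m$ from suitable random vector fields in dimension at least $m-1$, using all initial states. They also show by example that some condition on the dimension is needed for their linear independence property. Their argument gives the edges of a tree distinct coordinates, and our proof of Theorem 1(a) uses a similar device. Their question concerns a single path, whereas Theorem 3 exploits stationarity to reach every order in a fixed dimension.

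Several tools are classical. The expression of Volterra kernels through matrix powers comes from Carleman linearization (Carleman, 1932; Brockett, 1976). The Gaussian limit of narrow-band filters under summable cumulants follows Brillinger (1975). Bounding a multiplicity by the growth of an entire function is standard for exponential polynomials (Tijdeman, 1971). Random shifts that upgrade weak convergence to total variation are treated by Davydov et al. (1998).

## 7 LIMITATIONS

The input is scalar, and all results except Proposition 6 concern the limit $\lambda\to0$. The exponents in Corollary 4 do not match. We do not know whether the entry order is always finite when $n\le\min(3,2k)$. The delayed pairs are worst-case constructions that depend on $K$, and their moment differences can be small. Proposition 6 bounds population readouts and is not a sampling bound. We report no experiments.

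## 8 CONCLUSION

The order of a difference determines when it enters the readout once the reservoir has $2k+1$ units. With fewer units the lag matters too: between four and $2k$ units, and under summable cumulants, the worst-case entry order grows as a power of the lag. Width therefore belongs with the target, the bias and the scale among the things to change when a difference stays invisible.

## REFERENCES

Anonymous. What does a fitted model represent? Graded orders and sampling cost in echo-state model spaces. Under review at ICLR, 2027.

F. M. Bianchi, S. Scardapane, S. Løkse, and R. Jenssen. Reservoir computing approaches for representation and classification of multivariate time series. *IEEE Trans. Neural Netw. Learn. Syst.*, 32(5):2169–2179, 2021.

D. R. Brillinger. *Time Series: Data Analysis and Theory*. Holt, Rinehart and Winston, 1975.

R. W. Brockett. Volterra series and geometric control theory. *Automatica*, 12(2):167–176, 1976.

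T. Carleman. Application de la théorie des équations intégrales linéaires aux systèmes d'équations différentielles non linéaires. *Acta Math.*, 59:63–87, 1932.

H. Chen, P. Tiňo, A. Rodan, and X. Yao. Learning in the model space for cognitive fault diagnosis. *IEEE Trans. Neural Netw. Learn. Syst.*, 25(1):124–136, 2014.

C. Cuchiero, L. Gonon, L. Grigoryeva, J.-P. Ortega, and J. Teichmann. Discrete-time signatures and randomness in reservoir computing. arXiv:2010.14615, 2020.

Yu. A. Davydov, M. A. Lifshits, and N. V. Smorodina. *Local Properties of Distributions of Stochastic Functionals*. American Mathematical Society, 1998.

M. Glückstad, N. Muça Cirone, and J. Teichmann. Signature reconstruction from randomized signatures. arXiv:2502.03163, 2025.

L. Grigoryeva and J.-P. Ortega. Echo state networks are universal. *Neural Networks*, 108:495–508, 2018.

W. Hoeffding and H. Robbins. The central limit theorem for dependent random variables. *Duke Math. J.*, 15(3):773–780, 1948.

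H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

S. Nestler, C. Keup, D. Dahmen, M. Gilson, H. Rauhut, and M. Helias. Unfolding recurrence by Green's functions for optimized reservoir computing. In *NeurIPS*, 2020.

A. Rodan and P. Tiňo. Minimum complexity echo state network. *IEEE Trans. Neural Netw.*, 22(1):131–144, 2011.

J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.*, 14(2):753–758, 1986.

R. Tijdeman. On the number of zeros of general exponential polynomials. *Indag. Math.*, 33:1–7, 1971.

---

**Guide to the appendix.** The proofs follow the order of the body. We write $\tau_m$ for the Taylor coefficient of order $m$ of $\tanh$, which is non-zero for every odd $m$.

| Result in the body | Proof |
|---|---|
| Entry at the nominal order (Theorem 1) | Appendix A |
| Arbitrary delay (Theorem 2) | Appendix B |
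| Four units (Theorem 3) | Appendix C |
| Sampling cost (Theorem 5) | Appendix D |
| Every scale (Proposition 6) | Appendix E |

## A PROOF OF THEOREM 1

*Idea.* The coefficient $h_t^{(d)}$ is a sum over trees. In each part we find an extreme monomial in the weights that only one kind of tree can produce.

Iterating the Taylor series in (1) writes each coordinate of $h_t^{(d)}$ as a sum over rooted trees with $d$ input leaves. A vertex at depth $l$ is a unit $i$ at time $t-l$. It has an odd number $m$ of children and carries the factor $\tau_m$. A child is either a leaf, with factor $w_ix_{t-l}$, or a vertex at a unit $i'$ and depth $l+1$, joined by an *edge* with factor $W_{ii'}$.

**Part (a).** It suffices to show that $\Delta M^{(d)}\not\equiv0$ for $n=d$. Set $W_{11}=y_1$, set $W_{aa}=W_{1a}=y_a$ for $a\ge2$, and let the other entries vanish. Set $w_1=c_1+\dots+c_d$ and $w_a=c_a$ for $a\ge2$. This reservoir lies in $\Omega_d$ when all $|y_a|<1$.

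Consider the coefficient of $c_1\cdots c_d$ in the first coordinate. Only the linear parts of the units $a\ge2$ contribute, so it can be computed from

$$h_{t,1}=\tanh\Big(y_1h_{t-1,1}+\lambda c_1x_t+\lambda\sum_{a\ge2}c_a\sum_{l\ge0}y_a^lx_{t-l}\Big).$$

The trees of this scalar recurrence have leaves labelled $1,\dots,d$. Suppose that leaf $a$ is attached at depth $l_a$ and reads $x_{t-j'_a}$, where $j_1'=l_1$. If the tree has $E$ edges, its monomial is

$$y_1^E\prod_{a\ge2}y_a^{j'_a-l_a},\qquad E\ge\max_al_a.$$

Choose $j$ with $T(j)\ne0$ so that $j_1$ is least and, subject to this, $\sum_aj_a$ is least. Suppose that a tree with $T(j')\ne0$ produces the monomial $y_1^{j_1}\prod_{a\ge2}y_a^{j_a-j_1}$.

Then $j'_1=l_1\le E=j_1$. Minimality gives $j_1'=E$, so the edges form a single path. For $a\ge2$ we have $j'_a=j_a-j_1+l_a\le j_a$. Minimality now forces $j'=j$ and $l_a=j_1$ for all $a$.

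Hence all leaves are attached at the end of the path. The coefficient of the monomial in $\Delta M^{(d)}$ is $d!\,\tau_dT(j)\ne0$.

**A criterion for finite support.** Let $\hat T(z)=\sum_jT(j)z^j$, a symmetric polynomial, and let $\hat T^{\rm top}$ be its homogeneous part of highest degree $N$.

A tree that reads the lags $j$ has at most $j_1+\dots+j_d$ edges. Equality holds exactly when no edge is shared by two leaves, and these trees sum to $\tau_d(h_t^{(1)})^{\odot d}$. The part of degree $N$ in $W$ of the first coordinate of $\Delta M^{(d)}$ is therefore

$$\tau_d\sum_{j_1+\dots+j_d=N}T(j)\prod_a(W^{j_a}w)_1.\tag{A.1}$$

Suppose that $W$ has a basis of eigenvectors $v_b$, each with first coordinate one, and write $w=\sum_bc_bv_b$. Then (A.1) equals

$$\tau_d\sum_{b_1,\dots,b_d}c_{b_1}\cdots c_{b_d}\,\hat T^{\rm top}(\mu_{b_1},\dots,\mu_{b_d}).$$

By symmetry, this is a non-zero polynomial in $w$ as soon as $\hat T^{\rm top}$ is non-zero at one $d$-tuple of eigenvalues, with repetitions allowed.

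**Part (b).** Since $n\ge2(d-1)$, a rotation can have eigenvalues $e^{\pm i\theta_1},\dots,e^{\pm i\theta_{d-1}}$ with arbitrary angles. Multiplying $(e^{i\theta_1},\dots,e^{i\theta_{d-1}},e^{-i\theta_1})$ by $e^{i\theta_1}$ gives an arbitrary point with last coordinate one and the others on the unit circle. A non-zero homogeneous polynomial cannot vanish at all such points.

Choose the angles accordingly, and conjugate by a generic rotation so that no vector of an eigenbasis has first coordinate zero. Then (A.1) is not identically zero on the connected manifold $SO(n)\times\mathbb R^n$, so it is non-zero almost everywhere. At $W=\rho Q$ it supplies the coefficient of $\rho^N$ in a polynomial in $\rho$, which has finitely many zeros.

**Part (c).** We show that $\hat T^{\rm top}(1,z,\dots,z)$ is not identically zero. By homogeneity and the criterion, two distinct real eigenvalues then suffice.

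Write a class as $x_t=\sum_{l=0}^m\vartheta_le_{t-l}$, normalized so that $\vartheta_0=1$ and $\vartheta_m\ne0$. Let $\kappa$ be the cumulant of order $d+1$ of $e_t$, and put $m'=m-s$. With $u_a=1/z_a$, the generating polynomial of $\mathrm{cum}(x_{t+s},x_{t-j_1},\dots,x_{t-j_d})$ is

$$(z_1\cdots z_d)^{m'}\sum_{l=0}^{m'}b_l\,(u_1\cdots u_d)^l\prod_a\Theta_{m'-l}(u_a),\qquad b_l=\kappa\vartheta_{m-l},\quad\Theta_i(u)=\sum_{l\le i}\vartheta_lu^l.$$

It is either zero or has highest term $b_0(z_1\cdots z_d)^{m'}$. If it is zero for one class, or if the two highest terms differ, then $\hat T^{\rm top}$ is a monomial and we are done.

Otherwise the classes share $m'$ and $b_0\ne0$. Split the difference of the two sums by changing first the $b_l$ and then the $\Theta_i$.

- The first piece vanishes or has lowest homogeneous part $\beta(u_1\cdots u_d)^l$, with $\beta\ne0$ and $l\ge1$.
- The second vanishes or has lowest part $\alpha\sum_au_a^p$, with $\alpha\ne0$. Here $1\le p\le m'$ is the first index at which the filters differ.

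The two pieces do not both vanish, since $T\ne0$. The lowest part of the difference is thus one of these polynomials or their sum. None of the three vanishes identically on $(1,u,\dots,u)$. □

## B PROOF OF THEOREM 2

*Idea.* We correlate $d+1$ signs of an iid sequence, separated by $d$ variable gaps. Up to order $K$, the response of a system depends on each gap through the power of one matrix, whose eigenvalues are monomials in those of $A$. There are more gaps than free eigenvalues, so one polynomial annihilates every response.

### B.1 An annihilating polynomial

Put $N=(K+1)^{n+1}$.

**Lemma B.1.** *Let $\dim\mathcal S<p$. There is a non-zero real polynomial $\hat a(Z)=\sum_{\nu\in\mathbb N^p}a_\nu Z^\nu$ that vanishes to order at least $pN$ at every point*

$$(\mu^{\alpha_1},\dots,\mu^{\alpha_p}),\qquad\mu\in\mathcal S,\quad\alpha_i\in\mathbb N^n,\quad|\alpha_i|\le K.\tag{B.1}$$

*If $\mathcal S=\mathbb C^{p-1}$, its degree can be taken at most $K^{C(p)}$. Let $\Pi$ be a matrix of size at most $N$ whose eigenvalues are among the $\mu^\alpha$, $|\alpha|\le K$, for one $\mu\in\mathcal S$. Then for all matrices $B_i$,*

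$$\sum_\nu a_\nu\,\Pi^{\nu_p}B_{p-1}\Pi^{\nu_{p-1}}\cdots B_1\Pi^{\nu_1}=0.\tag{B.2}$$

*Proof.* For each tuple $(\alpha_i)$, the points (B.1) form a polynomial image of $\mathcal S$. Its Zariski closure has dimension less than $p$, so a non-zero polynomial vanishes on it. Multiplying by the conjugate polynomial makes the coefficients real. Take the product over the at most $(K+1)^{np}$ tuples and raise it to the power $pN$.

If $n=p-1$, Cramer's rule gives a non-trivial integer relation $\sum_im_i\alpha_i=0$ with $|m_i|\le n!K^n$. We can then use the binomial $Z^{m^+}-Z^{m^-}$ for this tuple, where $m^\pm$ are the positive and negative parts of $m$. This gives the degree bound.

By the Jordan form, $\Pi^m$ is a combination, with matrix coefficients independent of $m$, of derivatives of $z^m$ of order less than $N$ at the eigenvalues. The sum (B.2) is therefore a combination of derivatives of $\hat a$ of total order less than $pN$ at points (B.1). These all vanish. □

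### B.2 The pair

Take $\hat a$ from Lemma B.1 with $p=d$, scaled so that $\sum|a_\nu|=1$. Define

$$\ell_i(\nu)=\sum_{i'\le i}(K+1+\nu_{i'}),\qquad\ell=\max_{a_\nu\ne0}\ell_d(\nu).$$

In both classes $x_t=\xi_tU_t$, with signs $\xi_t$ and magnitudes $U_t$. The magnitudes are iid and independent of the signs. Their density is supported in $[\frac12,1]$, and its square root is Lipschitz on $\mathbb R$. In the first class the signs are iid and fair.

For the second class, let $\omega_t$ be iid Bernoulli variables with mean $1/(\ell+1)$. Call a time $e$ an *endpoint* if $\omega_e=1$ and $\omega_{e-1}=\dots=\omega_{e-\ell}=0$. The blocks $[e-\ell,e]$ of distinct endpoints are disjoint. At times that are not endpoints, draw independent fair signs. Given these, draw the signs at the endpoints independently, with means

$$S_e=\sum_\nu a_\nu\prod_{i=1}^d\xi_{e-\ell_i(\nu)}\in[-1,1].\tag{B.3}$$

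With one auxiliary uniform variable per time, $x_t$ is a fixed function of a finite window of an iid sequence.

**Parts (a) and (c).** Given $\omega$, each block has density $1+\xi_eS_e$ relative to the first class. Every non-constant term in a product of these densities contains at least $d+1$ distinct signs. Moments of order at most $d$ therefore agree. In the second class,

$$\mathbb E\Big[x_e\prod_ix_{e-\ell_i(\nu)}\Big]=\mathbb P(e\text{ is an endpoint})\,(\mathbb EU_0)^{d+1}a_\nu,$$

whereas this moment vanishes in the first. Since $\ell_1(\nu)>K$, we get $T\ne0$ at every span $s\le K$. The lag is at most $\ell\le d(K+1)+\deg\hat a$.

### B.3 The delay

**Reduction to formal series.** Choose a norm with $\|A\|<1$. For small $\lambda$ and $|x|\le1$, the map $F(\cdot,\lambda x)$ is a contraction of a ball of radius $O(\lambda)$.

The formal coefficient $h_t^{(r)}$ equals $Ah_{t-1}^{(r)}$ plus a polynomial in $x_t$ and the lower coefficients. It is therefore bounded, and its dependence on the remote past tends to zero uniformly. The sum $\sum_{r\le K}\lambda^rh_t^{(r)}$ solves the recurrence up to $O(\lambda^{K+1})$. By contraction it is within $O(\lambda^{K+1})$ of $h_t$ on every path. It thus suffices to prove (3) for formal series modulo $\lambda^{K+1}$.

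**The transfer matrix.** Let $\mathcal J$ be the space of polynomials in $(h,\lambda)$ modulo terms of degree above $K$. Its dimension is at most $N$. Define linear maps on it by

$$(C_xf)(h,\lambda)=f(F(h,\lambda x),\lambda),\qquad\Pi=\mathbb E_1C_{x_0},\qquad B=\mathbb E_1[\xi_0C_{x_0}].$$

The map $C_x$ sends $\lambda^ah^\beta$ to $\lambda^a(Ah)^\beta$, plus terms that have higher total degree, or equal total degree and a higher power of $\lambda$. Hence $\Pi$ is block triangular. Its eigenvalues are the $\mu^\alpha$ with $|\alpha|\le K$, where $\mu$ is the spectrum of $A$, so (B.2) applies.

Let $\mathfrak m(f)=\mathbb E_1f(h_t,\lambda)$ modulo $\lambda^{K+1}$. By stationarity this linear map does not depend on $t$.

**Part (b).** Fix $\omega$ and $t$. Let $P^{(e)}$ be the law that uses (B.3) at the endpoints from $e$ onward and fair signs elsewhere. For $e>t+K$ it agrees with the first class up to time $t+K$. As $e\to-\infty$, the coefficients of the expectation in (3) converge to those of the second class given $\omega$.

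If $e^+$ is the endpoint after $e$, then $dP^{(e)}=(1+\xi_eS_e)\,dP^{(e^+)}$. By telescoping, it remains to show that

$$\mathbb E^{(e^+)}\big[\xi_eS_e\,G\,f(h_t)\big]\equiv0\pmod{\lambda^{K+1}}\tag{B.4}$$

for every endpoint $e\le t+K$.

Put $t_0=e-K-1<t$. Under $P^{(e^+)}$ the inputs up to $t_0$ are iid and independent of the later ones. The factor $S_e$ depends only on the former, and $\xi_eG$ only on the latter. Integrating out the later inputs replaces $\xi_eGf(h_t)$ by $\tilde f(h_{t_0},\lambda)$, where

$$\tilde f=\mathbb E^{(e^+)}\big[\xi_eG\,C_{x_{t_0+1}}\cdots C_{x_t}f\big]\in\mathcal J.$$

Now integrate backward one input at a time. A time whose sign occurs in the term $\nu$ of (B.3) contributes $B$, and any other time contributes $\Pi$. The left side of (B.4) becomes

$$\sum_\nu a_\nu\,\mathfrak m\big(B\,\Pi^{K+\nu_d}B\cdots\Pi^{K+\nu_2}B\,\Pi^{\nu_1}\tilde f\big),$$

which is zero by (B.2).

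**Part (d).** Apply Lemma B.1 with $p=d-1$ to the gaps $\nu_2,\dots,\nu_d$, and fix $\nu_1=0$. The preceding arguments still apply.

For the target $G(x_{t+s})$, consider (B.4) at any endpoint $e$. Every term of $\xi_eS_e$ now contains $\xi_{t_0}\xi_e$. If $t<t_0$, then $G(x_{t+s})f(h_t)$ depends on at most one of these two fair signs, so the expectation vanishes. If $t\ge t_0$, cut at $t_0-1$ and absorb both signs into $\tilde f$. The remaining sum vanishes by (B.2). □

## C PROOF OF THEOREM 3

### C.1 A multiplicity bound

**Lemma C.1.** *Let $p\ne0$ be a real polynomial of degree less than $d$ in $J\ge1$ variables. For some real $\zeta$, the function*

$$\psi(a)=p\big(\tanh(a\zeta),\dots,\tanh(a\zeta^J)\big)$$

*vanishes at $a=0$ to order at most $(J+2)^{C(d)}$.*

*Idea.* At a real point of polynomial size one term of $\psi$ dominates the others. An entire function of moderate growth that is not too small at such a point cannot vanish to high order at the origin.

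*Proof.* Put $\eta=J^{-2d}/(8d)$, $\zeta=e^\eta$ and $\beta_l=\zeta^l\in[1,2]$.

Let $m\ne m'$ be multi-indices of degree less than $d$, and let $b=m-m'$. The vector $b$ has fewer than $2d$ non-zero entries. By the Vandermonde determinant, there is a least $i<2d$ for which the integer $\sum_lb_ll^i$ is non-zero. Expanding the exponentials gives

$$|b\cdot\beta|\ge\frac{\eta^i}{i!}\big(1-4d\eta J^{i+1}\big)\ge\delta:=\frac{\eta^{2d}}{2(2d)!}.$$

Write $p(X)=\sum_mp_m\prod_l(1-X_l)^{m_l}$, with at most $H=(J+1)^d$ terms, and scale it so that $\max|p_m|=1$. For $z\ge0$ we have $e^{-2z}\le1-\tanh z\le2e^{-2z}$. For $a\ge0$, the term $m$ of $\psi(a)$ therefore has modulus between $E_m(a):=|p_m|e^{-2a\,m\cdot\beta}$ and $2^dE_m(a)$.

Two non-zero functions $E_m$ are within a factor $2^{d+1}H$ of each other only on an interval of length at most $\delta^{-1}\log(2^{d+1}H)$. Let

$$R=2+H^2\delta^{-1}\log(2^{d+1}H).$$

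Some $a_0\in[1,R]$ avoids all these intervals. There $|\psi(a_0)|\ge\frac12\max_mE_m(a_0)\ge\frac12e^{-4dR}$.

The function $\psi(a)\prod_l\cosh^d(a\beta_l)$ is entire and bounded by $He^{2dJ|a|}$. It has the same order $N$ at zero as $\psi$, and its modulus at $a_0$ is at least $|\psi(a_0)|$. The Schwarz lemma on the disc of radius $eR$ gives

$$\tfrac12e^{-4dR}\le e^{-N}He^{2edJR}.$$

Since $R$ is at most polynomial in $J$, so is $N$. □

### C.2 The four-unit reservoir

*Idea.* We pass to a limit in which two units produce a Gaussian sinusoid independent of the recent inputs. One Taylor coefficient of the cross-moment then factorizes, and Lemma C.1 makes its factors non-zero.

If $J=0$, one memoryless unit has $\Delta M^{(d)}=\tau_dw^dT(0,\dots,0)\not\equiv0$. Let $J\ge1$. For each $N$ we derive a consequence of $\Delta M^{(d+2N)}\equiv0$ on $\Omega_4$, and then choose an $N$ for which it fails.

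**Step 1: the reservoir.** Let $R_\theta$ be the planar rotation by $\theta\in(0,\pi)$ and let $e_1=(1,0)^\top$. Consider $z_t\in\mathbb R^2$ and scalars $g_t,h_t$ with

$$\begin{aligned}z_t&=\tanh(\varrho R_\theta z_{t-1}+\eta\lambda e_1x_t),\\g_t&=\tanh(yg_{t-1}+\eta^{-1}\alpha^\top z_{t-1}+\lambda cx_t),\\h_t&=\tanh(yg_{t-1}+\eta^{-1}\alpha'^\top z_{t-1}+\lambda c'x_t).\end{aligned}$$

The eigenvalues are $\varrho e^{\pm i\theta}$, $y$ and $0$. The reservoir thus lies in $\Omega_4$ for $0<\varrho<1$, $|y|<1$ and $\eta\ne0$.

The last coordinate of $\Delta M^{(d+2N)}$ is analytic in $y$ and polynomial in $(\eta^2,\alpha,\alpha',c,c')$. If it vanishes identically, it also vanishes at $\eta=0$ and for complex $\alpha,\alpha'$. Take $\alpha=a\sqrt{1-\varrho^2}\,(1,i)^\top$ and $\alpha'=a'\sqrt{1-\varrho^2}\,(1,-i)^\top$, and define

$$u_t=\sqrt{1-\varrho^2}\sum_{l\ge0}(\varrho e^{i\theta})^lx_{t-1-l}.$$

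At $\eta=0$ we then have, as a formal series,

$$h_t=\tanh\big(v_0+y\tanh(v_1+y\tanh(v_2+\cdots))\big),$$

where $v_0=\lambda(c'x_t+a'\bar u_t)$ and $v_l=\lambda(cx_{t-l}+au_{t-l})$ for $l\ge1$. Its coefficient of $y^J$ is

$$\tanh'(v_0)\cdots\tanh'(v_{J-1})\tanh(v_J)+(\text{a series in }v_0,\dots,v_{J-1}).\tag{C.1}$$

**Step 2: the limit $\varrho\to1$.** The classes share their autocovariance $\Gamma$, and hence the continuous even function $\varphi(\theta)=\sum_l\Gamma(l)e^{il\theta}\ge0$. Since $T\ne0$, the variance is positive, so $\varphi>0$ on an interval in $(0,\pi)$.

By summability, a joint cumulant of at least one fixed input and at least one copy of $u_t$ or $\bar u_t$ is $O(\sqrt{1-\varrho})$. A cumulant of $m\ge3$ such copies alone is $O((1-\varrho)^{m/2-1})$. Moreover,

$$\mathbb E|u_t|^2=\sum_l\Gamma(l)\varrho^{|l|}e^{il\theta}\to\varphi(\theta),\qquad\mathbb Eu_t^2=\frac{1-\varrho^2}{1-\varrho^2e^{2i\theta}}\sum_l\Gamma(l)(\varrho e^{i\theta})^{|l|}\to0.$$

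Finally, with $\zeta=e^{-i\theta}$, the recursion for $u_t$ gives $u_{t-l}-\zeta^lu_t\to0$ in every $L^p$.

Thus, in the limit of any joint moment with fixed inputs, $u_{t-l}$ may be replaced by $\zeta^lZ$. Here $Z$ is a circular complex Gaussian variable independent of the inputs. In both classes $\mathbb E|Z|^{2N}=N!\,\varphi(\theta)^N$.

**Step 3: one coefficient.** For $m=(m_0,\dots,m_J)$ with sum $d$, let $T_m$ be the value of $T$ when lag $l$ occurs $m_l$ times. By the definition of $J$, we have $T_m=0$ if $m_J=0$, and some $T_m$ is non-zero. Fix the entry $m_0$ of one such $m$.

Multiply (C.1) by $x_{t+s}$, apply $\Delta\mathbb E$, and take the coefficient of $c'^{m_0}c^{d-m_0}a^Na'^N$, which has order $\lambda^{d+2N}$. It is a fixed finite combination of joint moments, so Step 2 applies. In the limit, every term without $x_{t-J}$ vanishes. What remains is

$$N!\,\varphi(\theta)^N\cdot[a'^N]\frac{\tanh^{(m_0+1)}(a')}{m_0!}\cdot[a^N]\Phi(a,\zeta),\tag{C.2}$$

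where $[a^N]$ extracts a coefficient and

$$\Phi(a,\zeta)=\sum_{\substack{m_1+\dots+m_J=d-m_0\\m_J\ge1}}T_m\,\frac{\tanh^{(m_J)}(a\zeta^J)}{m_J!}\prod_{l=1}^{J-1}\frac{\tanh^{(m_l+1)}(a\zeta^l)}{m_l!}.$$

So $\Delta M^{(d+2N)}\equiv0$ forces (C.2) to vanish for every $\theta\in(0,\pi)$.

**Step 4: the choice of $N$.** The derivative $\tanh^{(i+1)}$ is $\tanh'$ times a polynomial of degree exactly $i$ in $\tanh$. Hence

$$\Phi(a,\zeta)=p\big(\tanh(a\zeta),\dots,\tanh(a\zeta^J)\big)\prod_{l=1}^J\tanh'(a\zeta^l)$$

for a polynomial $p$ of degree at most $d-m_0-1$. Each $m$ contributes exactly one monomial of that degree, and these monomials are distinct. Thus $p\ne0$.

By Lemma C.1 there is $N\le(J+2)^{C(d)}$ for which $[a^N]\Phi$ is a non-zero polynomial in $\zeta$. It is therefore non-zero at some $\zeta=e^{-i\theta}$ with $\varphi(\theta)>0$.

In the variable $a$, the function $\Phi$ has the parity of $d-m_0-1$, which is that of $m_0$. So $N+m_0+1$ is odd. The middle factor of (C.2) is a non-zero multiple of $\tau_{N+m_0+1}$ and does not vanish.

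Hence (C.2) is non-zero, and $r_4\le d+2N$. □

## D PROOF OF THEOREM 5

*Idea.* The scaled readout has the same Gaussian limit in both classes. A small random shift of some inputs changes their law very little, while it adds an almost independent continuous noise to the readout. This turns the weak limit into a bound in total variation.

Define

$$Y=\frac{\sqrt L}\lambda\hat M^\top,\qquad Y^0=\frac1{\sqrt L}\sum_tx_{t+s}h_t^{(1)},\qquad X=\frac{\gamma\sqrt L}\lambda\hat W^\top=(I+\hat\Sigma/\gamma)^{-1}Y.$$

**Step 1: derivative bounds.** Let the inputs lie in $[-2,2]$ and write $\partial_a=\partial/\partial x_a$. Assumption 2 gives $h_t=\lambda h_t^{(1)}+O(\lambda^3)$ uniformly. For $a\le t$,

$$\partial_ah_t=\lambda\Lambda_tW\cdots\Lambda_{a+1}W\Lambda_aw=\lambda W^{t-a}w+O\big(\lambda^3(t-a+1)q^{t-a}\big),$$

because the diagonal matrices $\Lambda_t$ of derivatives of $\tanh$ satisfy $0\preceq\Lambda_t\preceq I$ and $\Lambda_t=I-O(\lambda^2)$. Summing over $t$ gives

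$$\partial_aY^0=O(L^{-1/2}),\qquad\partial_a(Y-Y^0)=O(\lambda^2L^{-1/2}),\qquad\partial_a\hat\Sigma=O(\lambda^2/L).\tag{D.1}$$

We use the Efron–Stein inequality (Steele, 1986) in the following form: a function of independent variables that changes by at most $b_i$ when the $i$-th is changed has variance at most $\sum_ib_i^2$. Each class is generated by $O(L)$ independent variables, and each of these affects boundedly many inputs. Hence $Y^0$ has covariance $O(1)$ and $Y-Y^0$ has covariance $O(\lambda^4)$.

**Step 2: the weak limit.** Assume the hypotheses of part (a). Both classes are white and $s\ge1$, so $\mathbb EY^0=0$. The first class has $M=0$, so the second has $M=O(\lambda^{K+1})$ by Theorem 2. Including the geometric transient from $h_0=0$,

$$\mathbb EY=O(\sqrt L\lambda^K+L^{-1/2})\to0.$$

Since $\hat\Sigma=O(\lambda^2)$, it follows that $X-Y^0\to0$ in probability.

Truncating $h_t^{(1)}$ at lag $l$ changes $Y^0$ by $O(q^l)$ in $L^2$, again by the Efron–Stein inequality. The truncated summands are bounded and finitely dependent, and stationary after finitely many steps. They therefore obey the central limit theorem (Hoeffding & Robbins, 1948). Thus $X\Rightarrow\mathcal N(0,V)$ in each class, where $V$ depends only on moments of order at most four.

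For $k\ge2$ the classes therefore share $V$. For $k=1$, their fourth moments differ only at four distinct times with gaps $K+1+\nu_i>s$, and there in proportion to $a_\nu$. In $Y^0$, a product of two inputs at distance $g\ge s$ has weight $W^{g-s}w$. The four times can be split into two pairs in three ways. For diagonalizable $W$, this makes $\Delta V$ a linear combination of

$$\hat a(\mu,1,\mu'),\qquad\hat a(\mu,\mu\mu',\mu'),\qquad\hat a(\mu,\mu\mu',\mu),$$

over eigenvalues $\mu,\mu'$. These are points (B.1) for $\mathcal S=\mathbb C^2$ and $K\ge2$, so $\Delta V=0$. Continuity extends this to every $W$.

**Step 3: smoothing.** Let $H=s+n$. At each observed time $a$ divisible by $H$, put

$$c_a=\sum_{j<n}x_{a+s+j}W^jw,\qquad x_a^v=x_a+L^{-1/2}c_a^\top v,$$

and leave the other inputs unchanged. Here $v$ is independent of the inputs and uniform on the ball of radius $\varepsilon\le1$ in $\mathbb R^n$. No $c_a$ involves a shifted input.

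Condition on $v$, on all signs and on the unshifted magnitudes. The shifted inputs are then independent, and their densities have bounded support and Lipschitz square roots. Each shift has squared Hellinger distance $O(\varepsilon^2/L)$. Summing over the $O(L)$ shifts shows that the laws of $x^v$ and $x$ are within $C\varepsilon$ in total variation.

By (D.1), uniformly in $v$,

$$\nabla_vY(x^v)=\frac1L\sum_{H\mid a}\Big(h^{(1)}_{a-s}+\sum_{j\ge0}x_{a+s+j}W^jw\Big)c_a^\top+o(1).$$

By the law of large numbers and whiteness, in both classes this converges in probability to

$$G_0=\frac{\mathbb Ex_0^2}H\sum_{j<n}W^jw\,(W^jw)^\top,$$

which is invertible by controllability. Since $\nabla_v\hat\Sigma=O(\lambda^2L^{-1/2})$ and $Y=O(\sqrt L)$, the gradient $\nabla_vX(x^v)$ has the same uniform limit.

With probability tending to one, the map $v\mapsto X(x^v)-X(x)$ is therefore injective, with Jacobian determinant $(1+o(1))\det G_0$. Its image lies in a $(1+o(1))$-dilation of the support of $G_0v$. By a change of variables, the law of $X(x^v)$ is within $o(1)$ in total variation of the law of $X(x)+G_0v$.

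The density of $X+G_0v$ at a point is a fixed multiple of the probability that $X$ lies in an ellipsoid centred there. By Step 2 it converges almost everywhere to the same probability density in both classes. By Scheffé's lemma it converges in $L^1$.

The two laws of $X$ are thus within $2C\varepsilon+o(1)$ of each other. Letting $\varepsilon\to0$ proves part (a).

**Step 4: the upper bound.** At any width, Step 1 gives $\hat M=M+O_P(\lambda/\sqrt L)$. If $\lambda^{4k}L\to\infty$, this error is $o_P(\lambda^d)$. Hence $\gamma\lambda^{-d}\hat W$ tends in probability to zero in the first class, and to the coefficient $M^{(d)}$ of the second class in the second. By Theorem 1(a) that coefficient is non-zero for almost every reservoir with $n\ge d$. The hyperplane that bisects the two limits has error $o(1)$. □

## E PROOF OF PROPOSITION 6

*Idea.* For binary input, all scales and biases fit into one compact analytic family. Its states lie very close to a small space of functions of the last $\ell$ signs, and we choose the conditional mean orthogonal to that space.

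*Proof.* With bias $b$, put $\alpha^\pm=\tanh(b\pm\lambda w)$. On input $\pm1$ the update is, entrywise,

$$h\mapsto\frac{\tanh(Wh)+\alpha^\pm}{1+\alpha^\pm\tanh(Wh)}.$$

Consider the compact set of tuples $(W,\alpha^+,\alpha^-,h)$ with $\|W\|_2\le q$ and $\alpha^\pm,h\in[-1,1]^n$. It has $m=n^2+3n$ coordinates. On this set the update preserves the cube, and its derivative in $h$ has norm at most $q$. On a complex neighbourhood it is holomorphic, with derivative in $h$ of norm at most some $q'<1$.

Under small complex perturbations of the tuple, the orbit therefore stays in this neighbourhood for all time. The state reached after a word $\xi\in\{\pm1\}^\ell$ is thus bounded and holomorphic on a polydisc of fixed radius around each tuple, uniformly in $\ell$ and $\xi$.

Cover the compact set by finitely many polydiscs of half that radius. On each, truncate the Taylor series below degree $R$ in every variable. The error is at most $C2^{-R}$. As functions of $\xi$, the coordinates of all retained coefficients span a space of dimension at most $C_1R^m$.

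Choose the largest $R\ge0$ with $C_1R^m<\binom\ell d$. Some non-zero homogeneous multilinear polynomial $S(\xi)$ of degree $d$ is orthogonal to that space. Scale it so that $\max|S|=1$. One of its coefficients then has modulus at least $\binom\ell d^{-1}$.

Use the construction of Appendix B.2 with $U_t=1$, and with $S$ of the preceding $\ell$ signs in place of (B.3). An endpoint has probability at least $1/(e(\ell+1))$, which gives the claims about the moments.

Given $\omega$, the product $x_{t+1}h_t$ has mean zero unless $t+1$ is an endpoint. In that case its mean is $\mathbb E[S(\xi)h_t]$, where the last $\ell$ signs $\xi$ are fair and independent of $h_{t-\ell}$. Condition on $h_{t-\ell}$ and use the orthogonality of $S$ to obtain $\|M\|\le C2^{-R}$.

The iid class has $M=0$, and $\|(\Sigma+\gamma I)^{-1}\|\le\gamma^{-1}$. The choice of $R$ gives the stated bound. □
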